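\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathpazo,enumitem}
\usepackage[round]{natbib}

\newcommand{\G}{\Gamma}
\newcommand{\SR}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\bf Qualitative Fairness and the Myerson Interaction Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper strengthens the characterisation of the Myerson interaction index by Gonz\'alez-Ortega, Molina and Tejada. We replace fairness by a qualitative condition: a link affects the interaction of one of its ends with a group if and only if it affects that of the other end. Under component efficiency the index remains unique, even when linearity, the graph null property and veto partnership consistency are weakened as well. We then drop efficiency and determine all graph interaction indices that satisfy qualitative fairness and those three axioms in their original form. This also yields a characterisation of the Banzhaf graph interaction index. The results concern the class of all finite games, with consistency required whichever member of a merged coalition lends its name to the proxy. The uniqueness of the Myerson index holds under any other naming rule if two linked players share their two-person unanimity games equally.
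\end{abstract}

\section{Introduction}

An interaction index measures how far the members of a coalition complement or substitute for one another. \cite{GR} gave axiomatic foundations to the indices that extend the Shapley and Banzhaf values. \cite{FKM} placed both in the class of cardinal-probabilistic indices, and characterised them using a consistency property under which a partnership may be replaced by a single player.

When cooperation is channelled through a network, the standard allocation rule is that of \cite{My}. It is determined by component efficiency and by fairness, which asks that the two ends of a link gain the same amount from it. Two extensions to interactions have been proposed. \cite{Bui} characterised the Myerson--Taylor index, and noted that it satisfies a higher-order form of fairness. \cite{GMT} studied the \emph{Myerson interaction index} (MII), which is the Shapley interaction index of the graph-restricted game. Their main theorem states that it is the only graph interaction index satisfying component efficiency, higher-order fairness, a graph null property, linearity and strong reduced veto partnership consistency.

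Fairness is a demanding axiom, since it equates the gains of different coalitions. For games without a network, Casajus has shown that several axioms of this kind can be relaxed to comparisons of signs \citep{Ca1,Ca2}, and we borrow that idea. For allocation rules on graphs, however, the relaxation destroys Myerson's uniqueness theorem. Under a positively weighted Myerson value \citep[see][]{SN}, the ends of a link gain in a fixed proportion, so their gains always have the same sign.

Our aim is to show that, for consistent interaction indices, neither the sizes nor the signs of the gains need to be compared. \emph{Qualitative fairness} only requires that one gain be zero exactly when the other is. We obtain two results.

Theorem~\ref{th:main} characterises the MII with four of the five original axioms weakened at once. Fairness becomes qualitative and linearity becomes additivity. Consistency is imposed only on pairs of veto players, and the null property only on multiples of the unanimity game of a node or a link.

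Theorem~\ref{th:class} removes efficiency altogether. It lists all graph interaction indices that satisfy qualitative fairness and the original null, linearity and consistency axioms. Apart from an explicit degenerate family, they are the indices
\[
 I^{v,\G}(S)=\sum_{T\supseteq S}\beta_{t-s}\,\frac{Z(\G-S)}{Z(\G-T)}\,\Delta_{v^\G}(T),
\]
where $\Delta_{v^\G}$ denotes the dividends of the restricted game, $\beta$ is any real sequence, and $Z$ is any nowhere-zero function of graphs that is multiplicative over components. Exact fairness leaves the indices with $Z\equiv1$. As an application we characterise the Banzhaf graph interaction index, a task that \cite{GMT} propose for future work. For single players, a characterisation of the Banzhaf value on graphs is due to \cite{AF}.

Both theorems are stated for all finite games over an infinite universe of players, and they allow the proxy of a merged coalition to be named after any of its members. Theorem~\ref{th:main} also has a version for arbitrary naming rules, so it implies the theorem of \cite{GMT} however the proxy is named.

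Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:MII} introduces the axioms and proves the characterisation, Section~\ref{sec:class} contains the classification, and Section~\ref{sec:concl} concludes. The independence of the axioms is shown in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Coalitional games}

Let $\cU=\{1,2,\dots\}$. A \emph{game} on a finite non-empty set $N\subset\cU$ is a map $v:2^N\to\SR$ with $v(\emptyset)=0$. We write $n,s,t$ for the sizes of $N,S,T$, and $i$ for $\{i\}$. For $T\neq\emptyset$, the \emph{unanimity game} $u_T$ equals $1$ on the supersets of $T$ and $0$ elsewhere. Every game has a unique expansion $v=\sum_{T\ne\emptyset}\Delta_v(T)u_T$, whose coefficients are its \emph{dividends}.

Player $i$ is \emph{null} if $v(S\cup i)=v(S)$ for all $S$, or equivalently if $\Delta_v(T)=0$ whenever $i\in T$. Player $i$ is a \emph{veto player} if $v(S)=0$ whenever $i\notin S$, or equivalently if $\Delta_v(T)=0$ whenever $i\notin T$.

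A non-empty coalition $P$ can be merged into a \emph{proxy} $[P]$. For $R\subseteq N$, put $R_{[P]}=(R\setminus P)\cup[P]$ if $R$ meets $P$, and $R_{[P]}=R$ otherwise. The \emph{quotient game} on $N_{[P]}$ is given by $v_{[P]}(S)=v(S)$ and $v_{[P]}(S\cup[P])=v(S\cup P)$ for $S\subseteq N\setminus P$. In particular, $(u_T)_{[P]}=u_{T_{[P]}}$.

\subsection{Shapley Interaction Index}

For disjoint $S,A\subseteq N$, the \emph{$S$-derivative} of $v$ at $A$ is $\delta^v_S(A)=\sum_{L\subseteq S}(-1)^{s-|L|}v(A\cup L)$. The \emph{Shapley interaction index} of $S\ne\emptyset$ has the two expressions \citep{GR}
\begin{equation}\label{eq:SI}
 SI^v(S)=\sum_{A\subseteq N\setminus S}\frac{(n-s-|A|)!\,|A|!}{(n-s+1)!}\,\delta_S^v(A)
 =\sum_{T\supseteq S}\frac{\Delta_v(T)}{t-s+1}.
\end{equation}

\subsection{Graphs}

Let $\G=(N,E)$ be a simple undirected graph. We write $ij$ for the edge $\{i,j\}$ and $\G-ij$ for the graph without it. The subgraph induced by $S$ is $\G_S$, and $\G-S=\G_{N\setminus S}$. A non-empty coalition $S$ is \emph{connected} if $\G_S$ is, and $\cK_\G(S)$ is the set of components of $\G_S$. In the \emph{quotient graph} $\G_{[P]}$, the nodes of $P$ are replaced by $[P]$, which is adjacent to every outside neighbour of $P$. If $T$ is connected in $\G$, then $T_{[P]}$ is connected in $\G_{[P]}$.

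Consider the inclusion-minimal connected coalitions containing $S$. A player outside $S$ is an \emph{intermediary} of $S$ if it belongs to one of them. An intermediary is \emph{essential} if it belongs to all of them.

The \emph{restricted game} is $v^\G(S)=\sum_{C\in\cK_\G(S)}v(C)$. It is linear in $v$. Directly from the definition, $u_T^\G=u_T$ for connected $T$, and $(v^\G)^{\G'}=v^{\G'}$ for every spanning subgraph $\G'$ of $\G$. The dividend $\Delta_{v^\G}(T)$ depends only on the subgame $v|_T$ and on $\G_T$, and it vanishes unless $T$ is connected \citep{Ow}. Hence the game
\begin{equation}\label{eq:quot}
 v^\G_{[P]}:=(v^\G)_{[P]}=\sum_{T\text{ connected}}\Delta_{v^\G}(T)\,u_{T_{[P]}}
\end{equation}
coincides with its own restriction by $\G_{[P]}$.

\section{Characterisation of the Myerson Interaction Index}\label{sec:MII}

Definitions~\ref{def:gii}--\ref{def:old} are taken from \cite{GMT}.

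\begin{definition}[Graph interaction index]\label{def:gii}
A \emph{graph interaction index} $I$ assigns a real number $I^{v,\G}(S)$ to every game $(N,v)$, graph $\G$ on $N$ and non-empty $S\subseteq N$, in such a way that
\begin{equation}\label{eq:dec}
 I^{v,\G}(S)=
 \begin{cases}
 I^{v|_C,\G_C}(S),&\text{if $S$ lies in a component $C$ of $\G$},\\
 0,&\text{if $S$ lies in no component}.
 \end{cases}
\end{equation}
The \emph{Myerson interaction index} is $MI^{v,\G}(S)=SI^{v^\G}(S)$.
\end{definition}

\subsection{Properties}

\begin{definition}
A player is \emph{graph null} in $(N,v,\G)$ if it is null in $v$ and is not an intermediary of any pair of non-null players. A non-empty coalition $P$ is a \emph{veto graph partnership} if there is a non-empty set $P_0$ of veto players of $v$ such that each member of $P$ belongs to $P_0$ or is an essential intermediary of $P_0$.\footnote{On a disconnected graph, \cite{GMT} apply these notions to each component. For an additive index this makes no difference: by \eqref{eq:dec}, the null and consistency axioms reduce in either reading to their instances on connected graphs.}
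\end{definition}

The gain of a coalition $R$ from the edge $ij$ is denoted by
\[
 \partial_{ij}I^{v,\G}(R)=I^{v,\G}(R)-I^{v,\G-ij}(R).
\]
In the next two definitions, each condition is imposed for all player sets, games and graphs.

\begin{definition}[Original axioms]\label{def:old}\leavevmode
\begin{itemize}[leftmargin=2.3cm]
\item[($I$-CE)] \emph{Component efficiency}: $\sum_{i\in C}I^{v,\G}(i)=v(C)$ for every component $C$.
\item[($I$-F)] \emph{Fairness}: $\partial_{ij}I^{v,\G}(S\cup i)=\partial_{ij}I^{v,\G}(S\cup j)$ for all $ij\in E$ and $S\subseteq N\setminus\{i,j\}$.
\item[($I$-GN)] \emph{Graph null}: $I^{v,\G}(S)=0$ if $S$ contains a graph null player.
\item[($I$-L)] \emph{Linearity}: $I^{v,\G}$ is linear in $v$.
\item[($I$-SRVPC)] \emph{Strong reduced veto partnership consistency}: for every veto graph partnership $P$,
\begin{equation}\label{eq:cons}
 I^{v,\G}(R)=I^{v^\G_{[P]},\G_{[P]}}(R_{[P]})\qquad\text{whenever }P\subseteq R\subseteq N.
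\end{equation}
\end{itemize}
\end{definition}

Theorem~1 of \cite{GMT} says that $MI$ is the only graph interaction index with these five properties.

Two comments on \eqref{eq:cons} are needed. First, its right-hand side is defined only once $[P]$ is identified with an element of $\cU$, and \cite{GMT} do not single one out. \emph{Unless otherwise stated, the proxy may be named after any member of $P$, and \eqref{eq:cons} is required for each such name.} Second, the definition allows $P$ to be a singleton, in which case \eqref{eq:cons} compares $v$ with $v^\G$. Only Section~\ref{sec:class} relies on that case.

\begin{definition}[Weaker axioms]\leavevmode
\begin{itemize}[leftmargin=2.3cm]
\item[($I$-QF)] \emph{Qualitative fairness}: for all $ij\in E$ and $S\subseteq N\setminus\{i,j\}$,
\[
 \partial_{ij}I^{v,\G}(S\cup i)=0\iff\partial_{ij}I^{v,\G}(S\cup j)=0.
\]
\item[($I$-LN)] \emph{Local null}: if $T$ is a single node or an edge of $\G$, then $I^{cu_T,\G}(S)=0$ for all $c\in\SR$ and $S\not\subseteq T$.
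\item[($I$-A)] \emph{Additivity}: $I^{v+w,\G}=I^{v,\G}+I^{w,\G}$.
\item[($I$-VPC)] \emph{Veto pair consistency}: \eqref{eq:cons} holds whenever $P$ consists of two veto players of $v$.
\end{itemize}
\end{definition}

These follow from $I$-F, $I$-GN, $I$-L and $I$-SRVPC, respectively. For $I$-LN, note that two adjacent players have no intermediaries.

The next proposition will be used whenever the axioms have to be verified. The two facts that open its proof come from Propositions~2 and~3 of \cite{GMT}.

\begin{proposition}\label{prop:div}
Let numbers $\pi(\G,T,S)$ be given for $T$ connected in $\G$ and $\emptyset\ne S\subseteq T$. Assume that they do not change when $\G$ is replaced by its component containing $T$. Then
\[
 I^{v,\G}(S)=\sum_{T\supseteq S,\ T\text{ connected}}\pi(\G,T,S)\,\Delta_{v^\G}(T)
\]
is a graph interaction index satisfying $I$-L and $I$-GN. It satisfies $I$-CE if $\sum_{i\in T}\pi(\G,T,i)=1$ for all connected $T$. It satisfies $I$-SRVPC if $\pi(\G,T,S)=\pi(\G_{[P]},T_{[P]},S_{[P]})$ whenever $\emptyset\ne P\subseteq S$.
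\end{proposition}

\begin{proof}
A graph null player $i$ is null in $v^\G$. Indeed, let $i\notin A$ and let $C_1,\dots,C_q$ be the components of $\G_A$ adjacent to $i$. If two of them contained non-null players, then $i$ would be an intermediary of such a pair. So at most one does, and $v(C_1\cup\dots\cup C_q\cup i)=\sum_h v(C_h)$.

The members of a veto graph partnership $P$ are veto players of $v^\G$. Indeed, a connected coalition of non-zero worth contains $P_0$, and therefore all essential intermediaries of $P_0$.

Linearity and \eqref{eq:dec} are immediate, and the first fact gives $I$-GN. Component efficiency follows from $\sum_{T\subseteq C}\Delta_{v^\G}(T)=v(C)$. By the second fact, only sets $T\supseteq P$ contribute to \eqref{eq:quot}. On the supersets of $P$ the map $T\mapsto T_{[P]}$ preserves and reflects inclusion, so the two sides of \eqref{eq:cons} agree term by term.
\end{proof}

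To verify fairness, put $\partial_{ij}\Delta(T)=\Delta_{v^\G}(T)-\Delta_{v^{\G-ij}}(T)$ and observe that
\begin{equation}\label{eq:dDelta}
 \partial_{ij}\Delta(T)=0\quad\text{unless }\{i,j\}\subseteq T.
\end{equation}
Thus $\partial_{ij}MI^{v,\G}(S\cup i)=\sum_{T\supseteq S\cup\{i,j\}}\partial_{ij}\Delta(T)/(t-s)$, which is symmetric in $i$ and $j$. Together with Proposition~\ref{prop:div}, this recovers the fact that $MI$ satisfies the five original axioms. It does so for every name of the proxy.

The following lemma shows that whenever this gain can be non-zero, it is non-zero at a game of a special form. Such games will allow us to turn qualitative fairness into an equation.

\begin{lemma}\label{lem:test}
Fix $\G$, an edge $ij$ and $S\subseteq N\setminus\{i,j\}$, and let $m(v)=\partial_{ij}MI^{v,\G}(S\cup i)$. If the linear functional $m$ is not identically zero, then $m(w)\neq0$ for some game $w$ such that
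\begin{enumerate}[label=(\roman*),nosep]
\item $w=u_{\{i,j\}}$, or
\item $i$, $j$ and some member of $S$ are veto players of $w$.
\end{enumerate}
Moreover, $m$ is not identically zero when $S=\emptyset$.
\end{lemma}

\begin{proof}
Let $\cB$ be the family of coalitions that are connected in $\G$ but not in $\G-ij$. Each $C\in\cB$ contains $i$ and $j$, and splits in $\G-ij$ into two components $C_i\ni i$ and $C_j\ni j$. Let $\chi_C(A)$ be $1$ if $C\in\cK_\G(A)$ and $0$ otherwise. Then
\[
 v^\G-v^{\G-ij}=\sum_{C\in\cB}\bigl(v(C)-v(C_i)-v(C_j)\bigr)\chi_C.
\]
Setting $\kappa_C=SI^{\chi_C}(S\cup i)$, we obtain
\[
 m(v)=\sum_{C\in\cB}\kappa_C\bigl(v(C)-v(C_i)-v(C_j)\bigr).
\]
Suppose that $\kappa_C\ne0$ for some $C\in\cB$ meeting $S$. Let $w$ equal $1$ at $C$ and $0$ at every other coalition. Then $w$ satisfies (ii) and $m(w)=\kappa_C\neq0$.

Otherwise, only sets $C$ disjoint from $S$ contribute. For such a set, let $O$ be its set of outside neighbours. If $x$ is the indicator vector of $A$, then
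\[
 \chi_C(A)=\prod_{a\in C}x_a\prod_{b\in O}(1-x_b).
\]
The $(S\cup i)$-derivative of $\chi_C$ is therefore zero if $S\not\subseteq O$, and it equals
\[
 (-1)^s\prod_{a\in C\setminus i}x_a\prod_{b\in O\setminus S}(1-x_b)
\]
if $S\subseteq O$. The derivatives have positive weights in \eqref{eq:SI}, so $(-1)^s\kappa_C\ge0$, with strict inequality when $S\subseteq O$. Hence $m(u_{\{i,j\}})=\sum_C\kappa_C$ vanishes only if every $\kappa_C$ does, and then $m\equiv0$. If $S=\emptyset$, the sum is positive because $\{i,j\}\in\cB$.
\end{proof}

\begin{theorem}\label{th:main}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The Myerson interaction index is the only graph interaction index satisfying $I$-CE, $I$-QF, $I$-LN, $I$-A and $I$-VPC.
\item The same holds if each instance of $I$-VPC is required for just one name of the proxy, chosen arbitrarily in $\cU\setminus(N\setminus P)$, provided that we also require
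\begin{equation}\label{eq:two}
 I^{cu_N,\G}(i)=I^{cu_N,\G}(j)\qquad\text{for }N=\{i,j\},\ E=\{ij\},\ c\in\SR.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We have seen that $MI$ satisfies the axioms, and it clearly satisfies \eqref{eq:two}. Let $I$ satisfy the hypotheses of (a) or of (b).

\medskip\noindent\textbf{Step 1.} \emph{In case (a), condition \eqref{eq:two} holds.}
Fix $c$ and denote the left-hand side of \eqref{eq:two} by $f(i,j)$. Consider $cu_{\{i,j,k\}}$ on the triangle with nodes $i,j,k$. Merging $\{i,k\}$, first under the name $i$ and then under the name $k$, shows that $f(i,j)$ and $f(k,j)$ both equal the interaction of $\{i,k\}$. So $f(i,j)=h(j)$ for some function $h$. By $I$-CE, $h(i)+h(j)=c$ for all $i\ne j$. Applied to three players, this forces $h\equiv c/2$.

From now on we use only the hypotheses of (b).

\medskip\noindent\textbf{Step 2.} \emph{If $ij$ is an edge of $\G$ and $v=cu_{\{i,j\}}$, then $I^{v,\G}(i)=I^{v,\G}(j)=c/2$.}
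In every graph containing $ij$, the other players receive $0$ by $I$-LN, so the values of $i$ and $j$ add up to $c$. Delete an edge $ik$ with $k\ne j$. The value of $k$ stays $0$, so that of $i$ is unchanged by $I$-QF, and hence so is that of $j$. The same applies to edges $jk$ with $k\neq i$. After all these deletions $\{i,j\}$ is a component, and \eqref{eq:dec} and \eqref{eq:two} give the claim.

\medskip\noindent\textbf{Step 3.} \emph{Setting up the induction.}
The difference $D=I-MI$ is additive. We prove $D=0$ by induction on $n$ and, for fixed $n$, on the number of edges, as in \cite{My}. For disconnected $\G$ the claim follows from \eqref{eq:dec}. Let $\G$ be connected and write $D^v=D^{v,\G}$. Both indices satisfy $I$-VPC, so the induction on $n$ gives
\begin{equation}\label{eq:anchor}
 D^v(R)=0\quad\text{if $R$ contains two veto players of $v$.}
\end{equation}

\medskip\noindent\textbf{Step 4.} \emph{Comparing the ends of an edge.}
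Fix $ij\in E$ and $S\subseteq N\setminus\{i,j\}$, and let $m$ be as in Lemma~\ref{lem:test}. Since $I=MI$ on $\G-ij$ and $MI$ is fair, $I$-QF says that, for every $v$,
\begin{equation}\label{eq:qf}
 D^v(S\cup i)+m(v)=0\iff D^v(S\cup j)+m(v)=0.
\end{equation}
Suppose that $m\not\equiv0$, and take $w$ from Lemma~\ref{lem:test}. Then
\[
 D^{cw}(S\cup i)=D^{cw}(S\cup j)=0\qquad\text{for all }c\in\SR.
\]
In case (i) this follows from Step~2 if $S=\emptyset$, and from $I$-LN if $S\neq\emptyset$. In case (ii) it follows from \eqref{eq:anchor}. Given $v$, choose $c$ with $D^v(S\cup i)+m(v)+c\,m(w)=0$. Applying \eqref{eq:qf} to $v+cw$ gives $D^v(S\cup j)+m(v)+c\,m(w)=0$. Therefore
\begin{equation}\label{eq:equal}
 D^v(S\cup i)=D^v(S\cup j)\qquad\text{if }m\not\equiv0.
\end{equation}
Combining this with \eqref{eq:qf} for $m\equiv0$, we have in all cases
\begin{equation}\label{eq:zero}
 D^v(S\cup i)=0\iff D^v(S\cup j)=0.
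\end{equation}

\medskip\noindent\textbf{Step 5.} \emph{Conclusion.}
By Lemma~\ref{lem:test}, equation \eqref{eq:equal} applies to $S=\emptyset$ and every edge. So $D^v(i)$ does not depend on $i$, and it is zero by $I$-CE.

By \eqref{eq:zero}, the family $\{R:D^v(R)=0\}$ is invariant under the transposition of the ends of any edge. As $\G$ is connected, these transpositions generate all permutations of $N$. Hence if $D^v$ vanishes on one coalition of a given size, it vanishes on all coalitions of that size. Let $v=cu_T$ and $2\le k\le n$. If $t=1$, then $D^v$ vanishes on the coalitions of size $k$ by $I$-LN. If $t\ge2$, some coalition of size $k$ contains two members of $T$, and \eqref{eq:anchor} applies. Thus $D^{cu_T}=0$ for all $c$ and $T$, and additivity completes the induction.
\end{proof}

Condition \eqref{eq:two} follows from $I$-CE and $I$-F. So part (b) contains the theorem of \cite{GMT} under every naming rule. The next example shows that \eqref{eq:two} cannot be omitted from (b).

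\begin{example}
Name each proxy after the smallest member of $P$. Let $\varepsilon(A)$ be $1$ if $1\in A$ and $0$ otherwise, and set
\[
 I^{v,\G}(S)=\sum_{T\supseteq S}\frac{1+\varepsilon(S)}{t-s+1+\varepsilon(T)}\,\Delta_{v^\G}(T).
\]
For this naming rule, Proposition~\ref{prop:div} gives $I$-CE, $I$-GN, $I$-L and $I$-SRVPC. By \eqref{eq:dDelta}, the gains of $S\cup i$ and $S\cup j$ from $ij$ are positive multiples of the same number, so $I$-QF holds. Yet player $1$ receives $2/3$ of $u_{\{1,2\}}$ when $1$ and $2$ are linked.
\end{example}

\begin{remark}
Case~1 of the uniqueness proof in \cite{GMT} treats every player that is neither a member nor an intermediary of $T$ as graph null for $u_T$. This can fail. On the cycle with edges $12,23,34,41$, the set $T=\{1,2,3\}$ has no intermediaries, but $4$ is an intermediary of $\{1,3\}$. The proof above does not use that step, and so confirms their statement.
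\end{remark}

\begin{proposition}\label{prop:indep}
None of the five axioms in Theorem~\ref{th:main}(a) can be dropped, even if the other four are imposed in their original form.
\end{proposition}

\begin{proof}
The five examples are given in Appendix~\ref{app}.
\end{proof}

\section{Graph interaction without efficiency}\label{sec:class}

We now remove $I$-CE and determine what the remaining axioms allow. In this section $H$ denotes a graph whose node set $V(H)\subset\cU$ is finite and possibly empty.

\begin{definition}[Kernel]
A \emph{kernel} assigns a real number $g(H,A)$ to every graph $H$ and every $A\subseteq V(H)$. It is required to be \emph{local}: deleting a component of $H$ that does not meet $A$ leaves $g(H,A)$ unchanged. The associated index is
\[
 I_g^{v,\G}(S)=\sum_{T\supseteq S}g(\G-S,\,T\setminus S)\,\Delta_{v^\G}(T).
\]
We distinguish two kinds of kernels.
\begin{enumerate}[label=(\roman*)]
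\item A \emph{product kernel} has the form $g(H,A)=\beta_{|A|}\,Z(H)/Z(H-A)$. Here $(\beta_k)_{k\ge0}$ is a real sequence, and $Z$ is a nowhere-zero real function whose value on a graph is the product of its values on the components. We do not require $Z$ to be invariant under relabelling.
\item A \emph{short-range kernel} is a kernel with $g(H,A)\ne0$ whenever $|A|=1$, and $g(H,A)=0$ whenever $|A|\ge2$.
\end{enumerate}
\end{definition}

\begin{example}
Take $\beta\equiv1$ and $Z(H)=\prod_{a\in V(H)}z_a$ with $0<z_a<1$. Then $I_g$ is the weighted Banzhaf interaction index of \cite{MM}, applied to $v^\G$. If instead $Z(H)=q^{|E(H)|}$ with $q\ne0$, the dividend of $T$ is multiplied by $q$ once for each edge of $\G-S$ that meets $T\setminus S$.
\end{example}

\begin{proposition}\label{prop:exist}
If $g$ is a product kernel or a short-range kernel, then $I_g$ is a graph interaction index satisfying $I$-QF, $I$-GN, $I$-L and $I$-SRVPC. For a product kernel with $Z\equiv1$, it also satisfies $I$-F.
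\end{proposition}

\begin{proof}
Proposition~\ref{prop:div} gives everything except fairness, because $g$ is local and $\G_{[P]}-S_{[P]}=\G-S$ for $P\subseteq S$. The graph $\G-(S\cup i)$ is not affected by deleting $ij$. So, by \eqref{eq:dDelta}, a product kernel has
\[
 \partial_{ij}I_g^{v,\G}(S\cup i)=Z\bigl(\G-(S\cup i)\bigr)\sum_{T\supseteq S\cup\{i,j\}}\frac{\beta_{t-s-1}}{Z(\G-T)}\,\partial_{ij}\Delta(T),
\]
and a short-range kernel has
\[
 \partial_{ij}I_g^{v,\G}(S\cup i)=g\bigl(\G-(S\cup i),j\bigr)\;\partial_{ij}\Delta(S\cup\{i,j\}).
\]
In both formulas the first factor is non-zero and the second is symmetric in $i$ and $j$.
\end{proof}

The converse takes three lemmas. In all of them, $I$ is a graph interaction index satisfying $I$-QF, $I$-GN, $I$-L and $I$-SRVPC, and we write $a(T,\G,S)=I^{u_T,\G}(S)$. By \eqref{eq:dec} and $I$-L,
\begin{equation}\label{eq:comp}
 a(T,\G,S)=0\quad\text{unless $S\cup T$ lies in one component of $\G$.}
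\end{equation}
If $T$ is connected and $\emptyset\ne P\subseteq S\cap T$, then $I$-SRVPC gives
\begin{equation}\label{eq:merge}
 a(T,\G,S)=a(T_{[P]},\G_{[P]},S_{[P]}).
\end{equation}
To \emph{merge $P$ into $r$} means to apply \eqref{eq:merge} with the proxy named $r\in P$.

\begin{lemma}\label{lem:null}
Let $T$ be connected in $\G$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $S\cap T\neq\emptyset$ and $S\not\subseteq T$, then $a(T,\G,S)=0$.
\item If $r\in T$, $rk\in E$ and $T$ is connected in $\G-rk$, then $a(T,\G,r)=a(T,\G-rk,r)$.
\item If $S\cap T=\emptyset$, then $a(T,\G,S)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) After merging $S\cap T$, we may assume that $S\cap T=\{r\}$. Call a node of $T\setminus r$ \emph{pendant} if its only neighbour in $\G$ is $r$. We use induction on the number of non-pendant nodes of $T\setminus r$. If there are none, no player outside $T$ is an intermediary of a pair in $T$. The players of $S\setminus T$ are then graph null, and $I$-GN applies.

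Otherwise, take a path in $\G_T$ from $r$ to a non-pendant node. Its second node $j$ is non-pendant and adjacent to $r$. Form $\G^+$ by adding a new node $i$ and the edge $ij$, and put $T^+=T\cup i$. By \eqref{eq:comp}, $a(T^+,\G^+-ij,\cdot)=0$. Hence $I$-QF gives
\[
 a(T^+,\G^+,S\cup i)=0\iff a(T^+,\G^+,S\cup j)=0.
\]
Merging $\{r,i\}$ into $r$ turns the first number into $a(T,\G,S)$, since $rj$ is already an edge. Merging $\{r,j\}$ into $r$ turns the second into $a(T',\G',S)$, where $T'=(T\setminus j)\cup i$ is connected in the quotient graph $\G'$ and $S\cap T'=\{r\}$. In $\G'$ the node $i$ is pendant, and so are all previously pendant nodes. The second number is therefore zero by induction.

(ii) Form $\G^+$ by replacing the edge $rk$ with edges $rr'$ and $r'k$, where $r'$ is a new node. The set $T^+=T\cup r'$ is connected both in $\G^+$ and in $\G^+-r'k$. We claim that
\[
 a(T^+,\G^+,\{r,k\})=a(T^+,\G^+-r'k,\{r,k\}).
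\]
If $k\notin T$, both sides vanish by (i). If $k\in T$, merging $\{r,k\}$ produces the same graph on both sides. Now $I$-QF, for the edge $r'k$ and the set $\{r\}$, yields
\[
 a(T^+,\G^+,\{r,r'\})=a(T^+,\G^+-r'k,\{r,r'\}).
\]
Merging $\{r,r'\}$ into $r$ gives (ii).

(iii) We use induction on the number of edges. By \eqref{eq:comp}, we may assume that $S\cup T$ lies in one component. Take a shortest path $k_0,\dots,k_q$ from $S$ to $T$, and put
\begin{equation}\label{eq:path}
 S_h=(S\setminus k_0)\cup k_h\quad(0\le h\le q),\qquad e_h=k_{h-1}k_h\quad(1\le h\le q).
\end{equation}
The set $T$ is connected in each $\G-e_h$, and $S_0,\dots,S_{q-1}$ are disjoint from $T$. By induction, these coalitions have interaction zero in each $\G-e_h$.

The gain of $S_q$ from $e_q$ is zero, by (i) if $s\ge2$ and by (ii) if $s=1$. So $I$-QF gives $a(T,\G,S_{q-1})=0$. If $a(T,\G,S_h)=0$ for some $1\le h<q$, then the gain of $S_h$ from $e_h$ is zero, and $I$-QF gives $a(T,\G,S_{h-1})=0$. We end at $S_0=S$.
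\end{proof}

\begin{lemma}\label{lem:restr}
For all $v$ and $\G$, we have $I^{v,\G}=I^{v^\G,\G}$.
\end{lemma}

\begin{proof}
We use induction on the number of edges. By $I$-L, it is enough to prove $I^{w,\G}=0$ for $w=u_T-u_T^\G$. The members of $T$ are veto players of $w$, and $w^\G=0$. Also $w^{\G-e}=0$ for every edge $e$, so $I^{w,\G-e}=0$ by induction.

If $S$ contains some $r\in T$, then $I$-SRVPC with $P=\{r\}$ gives $I^{w,\G}(S)=I^{w^\G,\G}(S)=0$. Let $S\cap T=\emptyset$. If $S\cup T$ does not lie in one component, then $I^{w,\G}(S)=0$ by \eqref{eq:dec} and $I$-L. Otherwise, take the coalitions \eqref{eq:path}. By $I$-QF, $I^{w,\G}(S_{h-1})$ vanishes if and only if $I^{w,\G}(S_h)$ does. Since $S_q$ meets $T$, they all vanish.
\end{proof}

For $j\in V(H)$ and $i\notin V(H)$, let $H^{j\to i}$ be the graph $H-j$ with $i$ added as an isolated node.

\begin{lemma}\label{lem:kernel}
There is a kernel $g$ with $I=I_g$. Moreover, for all $H$, $j\in V(H)$ and $i\notin V(H)$, there is $\lambda\ne0$ such that
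\begin{equation}\label{eq:exch}
 g(H,B\cup j)=\lambda\,g(H^{j\to i},B\cup i)\qquad\text{for all }B\subseteq V(H)\setminus j.
\end{equation}
If $I$ satisfies $I$-F, then \eqref{eq:exch} holds with $\lambda=1$.
\end{lemma}

\begin{proof}
For $r\notin V(H)$, let $r*H$ be the graph obtained by joining $r$ to every node of $H$. Define
\[
 g(H,A)=a(A\cup r,\,r*H,\,r).
\]
This does not depend on $r$: in $a(A\cup\{r,r'\},r*(r'*H),\{r,r'\})$ we may merge $\{r,r'\}$ into either member. It is local, because Lemma~\ref{lem:null}(ii) lets us delete the edges from $r$ to a component of $H$ that misses $A$, after which \eqref{eq:dec} applies.

Let $T$ be connected in $\G$ and $\emptyset\neq S\subseteq T$. Merge $S$ into some $r\in S$, and then add the missing edges at $r$ by Lemma~\ref{lem:null}(ii). This gives
\[
 a(T,\G,S)=g(\G-S,T\setminus S).
\]
For $S\not\subseteq T$ we have $a(T,\G,S)=0$, by parts (i) and (iii) of the same lemma. Expanding $v^\G$ in the unanimity games of connected coalitions and using Lemma~\ref{lem:restr}, we obtain $I=I_g$.

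For the second claim, take $r\notin V(H)\cup i$, and let $\G$ be $r*H$ together with the node $i$ and the edge $ij$. By $I$-QF, the linear functionals
\[
 v\mapsto\partial_{ij}I^{v,\G}(\{r,i\})\qquad\text{and}\qquad v\mapsto\partial_{ij}I^{v,\G}(\{r,j\})
\]
have the same null space. So the first is $\lambda$ times the second for some $\lambda\ne0$, and under $I$-F they are equal. Evaluate them at $u_T$ with $T=B\cup\{r,i,j\}$. This set is connected in $\G$, and the terms in $\G-ij$ vanish by \eqref{eq:comp}. The two values are thus $g(H,B\cup j)$ and $g(H^{j\to i},B\cup i)$.
\end{proof}

\begin{theorem}\label{th:class}
A graph interaction index satisfies $I$-QF, $I$-GN, $I$-L and $I$-SRVPC if and only if it equals $I_g$ for a product kernel or a short-range kernel $g$.
\end{theorem}

\begin{proof}
Sufficiency is Proposition~\ref{prop:exist}. For necessity, take $g$ from Lemma~\ref{lem:kernel}.

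By locality, isolated nodes outside $A$ do not affect $g(H,A)$. We may therefore write $g(E,A)$, where $E$ is any finite set of edges on $\cU$ and $A$ is any finite subset of $\cU$. Let $E-A$ be the set of edges of $E$ that miss $A$. Call a node \emph{free} for $E$ if it lies on no edge of $E$. Locality gives $g(E,A)=g(\emptyset,A)$ when all members of $A$ are free. In this notation, \eqref{eq:exch} says the following. If $i\ne j$ is free for $E$ and $W\subset\cU\setminus\{i,j\}$ is finite, there is $\lambda\ne0$ with
\begin{equation}\label{eq:exch2}
 g(E,B\cup j)=\lambda\,g(E-j,B\cup i)\qquad\text{for all }B\subseteq W.
\end{equation}

\medskip\noindent\textbf{Step 1.} \emph{The zeros of $g$.}
Let $F$ be a set of $|A|$ free nodes outside $A$. Using \eqref{eq:exch2} to replace the members of $A$ by those of $F$, one at a time, we find that $g(E,A)$ is a non-zero multiple of $g(\emptyset,F)$. Any two pairs $(E,A)$ and $(E',A')$ with $|A|=|A'|$ admit a common $F$. Hence, on the sets of any given size, $g$ vanishes everywhere or nowhere.

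Suppose that $g$ vanishes on all sets of size at least two. Then $g$ is either a short-range kernel or the product kernel with $Z\equiv1$ and $\beta=(g(\emptyset,\emptyset),0,0,\dots)$. So we may fix $p\ge2$ such that $g$ never vanishes on sets of size $p$.

A single $B$ of size $p-1$ now determines $\lambda$ in \eqref{eq:exch2}. Comparing two sets $W$ of size at least $p-1$ with their union shows that they give the same constant. Thus one constant $\lambda(E,j,i)$ works for all finite $B\subset\cU\setminus\{i,j\}$.

\medskip\noindent\textbf{Step 2.} \emph{Graphs without edges.}
Put $\rho(j,i)=\lambda(\emptyset,j,i)$ for $i\neq j$, and $\rho(j,j)=1$. For any $B$ of size $p-1$ avoiding $i$ and $j$, we have $\rho(j,i)=g(\emptyset,B\cup j)/g(\emptyset,B\cup i)$. Choosing $B$ to avoid player $1$ as well gives $\rho(j,i)=z_j/z_i$, where $z_j=\rho(j,1)\neq0$. By \eqref{eq:exch2}, the ratio $g(\emptyset,A)/\prod_{a\in A}z_a$ does not change when a member of $A$ is replaced by a node outside $A$. It therefore depends only on $|A|$, and we write
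\begin{equation}\label{eq:edgeless}
 g(\emptyset,A)=\beta_{|A|}\prod_{a\in A}z_a.
\end{equation}

\medskip\noindent\textbf{Step 3.} \emph{Isolating a node.}
Fix $E$ and $j$, and let $i\neq j$ be free for $E$. Applying \eqref{eq:exch2} to both $E$ and $E-j$ gives $g(E,A)=\theta\,g(E-j,A)$ for all $A$ containing $j$ but not $i$, with $\theta=\lambda(E,j,i)/\lambda(E-j,j,i)$. Two choices of $i$ give the same $\theta$, as a set of size $p$ that contains $j$ and avoids both shows. So there is $\theta(E,j)\ne0$ with
\begin{equation}\label{eq:theta}
 g(E,A)=\theta(E,j)\,g(E-j,A)\qquad\text{for all finite }A\ni j.
\end{equation}
If $A$ consists of $j$ and $p-1$ other nodes, all free, then $\theta(E,j)=g(E,A)/g(\emptyset,A)$. By locality, $\theta(E,j)$ depends only on $j$ and its component. If instead $A$ has size $p$ and contains two distinct nodes $j$ and $k$, then isolating them in either order gives
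\begin{equation}\label{eq:commute}
 \theta(E,j)\,\theta(E-j,k)=\theta(E,k)\,\theta(E-k,j).
\end{equation}

\medskip\noindent\textbf{Step 4.} \emph{Construction of $Z$.}
For a graph $H$ with edge set $E$ and nodes $j_1,\dots,j_q$, put
\[
 Z(H)=\prod_{h=1}^q z_{j_h}\,\theta\bigl(E-\{j_1,\dots,j_{h-1}\},\,j_h\bigr)\neq0.
\]
By \eqref{eq:commute}, swapping two consecutive nodes does not change this product, so it is independent of the order. It is multiplicative over components, because each factor depends only on the component of its node. Given $A\subseteq V(H)$, list the members of $A$ first. Repeated use of \eqref{eq:theta}, followed by $g(E-A,A)=g(\emptyset,A)$ and \eqref{eq:edgeless}, yields
\[
 g(H,A)=\beta_{|A|}\prod_{h=1}^{|A|}z_{j_h}\,\theta\bigl(E-\{j_1,\dots,j_{h-1}\},\,j_h\bigr)
 =\beta_{|A|}\,\frac{Z(H)}{Z(H-A)}.\qedhere
\]
\end{proof}

With exact fairness, the coefficients can depend neither on the graph nor on the names of the players.

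\begin{corollary}\label{cor:fair}
A graph interaction index satisfies $I$-F, $I$-GN, $I$-L and $I$-SRVPC if and only if there is a real sequence $(\beta_k)_{k\ge0}$ such that
\begin{equation}\label{eq:beta}
 I^{v,\G}(S)=\sum_{T\supseteq S}\beta_{t-s}\,\Delta_{v^\G}(T).
\end{equation}
\end{corollary}

\begin{proof}
Sufficiency is part of Proposition~\ref{prop:exist}. Conversely, \eqref{eq:exch} holds with $\lambda=1$. The replacements in Step~1 above then give $g(E,A)=g(\emptyset,F)$, so $g(E,A)$ depends only on $|A|$.
\end{proof}

On a connected graph, \eqref{eq:beta} gives each player $\beta_{n-1}$ in the game $u_N$. So, given the other four original axioms, component efficiency serves only to fix $\beta_k=1/(k+1)$. The sequence $\beta_k=2^{-k}$ gives the \emph{Banzhaf graph interaction index}. It is selected by a merging condition of the kind used by \cite{AF}.

\begin{corollary}
The Banzhaf graph interaction index is the only graph interaction index that satisfies $I$-QF, $I$-GN, $I$-L and $I$-SRVPC, assigns $v(i)$ in one-player games, and satisfies
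\begin{equation}\label{eq:2eff}
 I^{v,\G}(i)+I^{v,\G}(j)=I^{v^\G_{[P]},\G_{[P]}}([P])\qquad\text{for every edge }P=\{i,j\}.
\end{equation}
\end{corollary}

\begin{proof}
For existence, only \eqref{eq:2eff} needs checking. By \eqref{eq:quot}, we may take $v=u_T$ with $T$ connected. Both sides then equal $0$, $2^{1-t}$ or $2^{2-t}$, according as $T$ contains none, one or both of $i$ and $j$.

For uniqueness, take $g$ from Lemma~\ref{lem:kernel}. The one-player condition and locality give $g(H,\emptyset)=1$. Let $h(i)$ be the value of $g$ at $\{i\}$ in the graph with the single node $i$. Given $j\in V(H)$ and $i\notin V(H)$, add the node $i$ and the edge $ij$ to $H$, and apply \eqref{eq:2eff} to $u_{\{i,j\}}$. This gives $g(H,j)+h(i)=1$. In particular $h(j)+h(i)=1$ for all $i\ne j$, so $h\equiv1/2$ and $g(H,j)=1/2$. Taking $B=\emptyset$ in \eqref{eq:exch} shows that $\lambda=1$. As in Corollary~\ref{cor:fair}, $I$ has the form \eqref{eq:beta}, with $\beta_0=1$. Finally, \eqref{eq:2eff} for $u_N$ on the complete graph gives $2\beta_{n-1}=\beta_{n-2}$ for all $n\ge2$.
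\end{proof}

\section{Conclusions}\label{sec:concl}

The equality of the gains from a link does not have to be assumed in order to single out the Myerson interaction index. It follows from qualitative fairness, component efficiency, additivity, the local null property and consistency for pairs of veto players. Without efficiency, and with the original null, linearity and consistency axioms, the two notions of fairness differ in a way that we have described completely. Exact fairness leaves one sequence of coefficients free. Qualitative fairness also allows a multiplicative function of graphs, as well as the short-range family.

The proofs use a variable population and games that need not be superadditive. We do not know whether the results persist when the index is defined only on superadditive games.

\appendix

\section{Logical independence of the axioms}\label{app}

For each axiom of Theorem~\ref{th:main}(a) we give a graph interaction index, different from $MI$, that satisfies the original forms of the other four. The first two examples are those of \cite{GMT}.

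\medskip\noindent\textbf{Component efficiency.}
By Corollary~\ref{cor:fair}, the Banzhaf graph interaction index satisfies $I$-F, $I$-GN, $I$-L and $I$-SRVPC.

\medskip\noindent\textbf{Veto pair consistency.}
Let $I$ equal $MI$ on singletons and $0$ on larger coalitions. Each instance of \eqref{eq:dec}, $I$-CE, $I$-F, $I$-GN and $I$-L involves coalitions of a single size, and is either inherited from $MI$ or trivial.

\medskip\noindent\textbf{Qualitative fairness.}
In Proposition~\ref{prop:div}, put $\pi(\G,T,T)=1$. For $S\subsetneq T$, let $\pi(\G,T,S)$ be the degree of $[S]$ in $(\G_T)_{[S]}$ divided by the sum of all degrees in that graph. These numbers add up to one over the singletons of $T$, and they are unchanged when a subset of $S$ is merged first. So $I$-CE, $I$-GN, $I$-L and $I$-SRVPC hold. For $u_N$ on a path with three nodes, the middle player receives $1/2$ rather than $1/3$.

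\medskip
The last two examples have the form $MI+D$, where $D^{v,\G}(S)$ depends only on $v|_S$ and $\G_S$, and is zero unless $S$ is connected and $s\ge2$. Every such index satisfies \eqref{eq:dec} and $I$-CE. It also satisfies $I$-F, because the edge $ij$ lies in neither $\G_{S\cup i}$ nor $\G_{S\cup j}$.

\medskip\noindent\textbf{Local null.}
For connected $S$ with $s\ge2$, let $D^{v,\G}(S)=\sum_{\emptyset\ne T\subsetneq S}\Delta_{v^\G}(T)$. This is linear in $v$. To check \eqref{eq:cons} for $D$, recall that the non-zero dividends of $v^\G$ belong to connected sets $T\supseteq P$, and that those of $v^\G_{[P]}$ correspond to them through $T\mapsto T_{[P]}$. If no such $T$ is a proper subset of $R$, both sides vanish. Otherwise $P$ lies in a connected subset of $R$, so $R$ is connected in $\G$ exactly when $R_{[P]}$ is connected in $\G_{[P]}$, and again the two sides agree. For $u_{\{1\}}$ on the single edge $12$, we have $D(\{1,2\})=1$.

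\medskip\noindent\textbf{Additivity.}
For connected $S$ with $s\ge2$, let $D^{v,\G}(S)=\prod_{i\in S}v(i)$, which is not identically zero. A graph null player $i$ has $v(i)=0$, so $I$-GN holds. In a game with a veto player at most one singleton has non-zero worth, so $D$ vanishes. Both games in \eqref{eq:cons} have a veto player, and hence $I$-SRVPC holds.

\end{document}
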